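# EVENTUAL FEASIBILITY FOR EXPONENTIAL PENALTY FUNCTIONS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murphy showed that, for a smooth convex program with a strictly feasible point, the maximizers of his exponential penalty functions are eventually feasible when the ratio $r(k)/s(k)$ of the two penalty parameters tends to infinity. We prove this by comparing the values of the penalty function at two points. The proof uses only the definition of convexity and elementary inequalities. It needs neither differentiability nor compactness, and it gives strict feasibility. When the optimal value is finite, it also gives an explicit sufficient condition on the parameters.

---

Let $f,g_1,\ldots,g_m$, with $m\ge1$, be real valued functions on the Euclidean space $E^n$, and let NLP denote the problem

$$\underset{x\in E^n}{\text{maximize}}\ f(x) \tag{1}$$

subject to

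$$g_i(x)\le 0\quad\text{for } i=1,\ldots,m. \tag{2}$$

Murphy [5] obtains trial solutions to NLP by maximizing, without constraints, the functions

$$F_k(x)=f(x)-\frac1{s(k)}\sum_{i=1}^m e^{r(k)g_i(x)}, \tag{3}$$

whose parameters satisfy $r(k)\ge s(k)\ge1$ and $r(k)\to\infty$. These conditions are in force throughout.

A trial solution may violate (2). The principal result of [5], Theorem 3 there, is that this happens for only finitely many $k$ if $f$ is concave, the $g_i$ are convex, all gradients are continuous, some point satisfies (2) strictly, and $r(k)/s(k)\to\infty$. Our purpose is to give a simpler proof of this result.

Murphy estimates a directional derivative of $F_k$ at each boundary point of the feasible region. He treats the active, nearly active and remaining constraints separately. He makes the estimates uniform by continuity of the gradients and compactness of the region, and then passes from the boundary to the exterior by concavity of $F_k$.

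Eventual feasibility is also known for other two-parameter penalty methods; see Auslender [2] and Auslender and Ramírez [3]. One way to obtain it for (3) is to bound the trial multipliers $(r(k)/s(k))e^{r(k)g_i(x)}$, since a violated constraint has a multiplier larger than $r(k)/s(k)$. The usual bound requires an optimality condition and prior control of the trial solutions or their objective values. For dual boundedness given primal convergence, see Alvarez, Carrasco and Champion [1]. (We cite [1]–[3] for their results and have not examined their proofs.)

The argument closest in spirit to ours is that of Tatarenko and Nedić [7, Proposition 1], for a Huber penalty and linear constraints. They compare an infeasible point with an interior one, using projections, Hoffman's error bound, a bound on subgradients and a division into two cases.

We move an arbitrary point that is not strictly feasible the fraction $1/\sqrt{r(k)s(k)}$ of the way toward a fixed strictly feasible point. For large $k$ this removes almost all of the penalty, while the loss in the objective is only a small fraction of the penalty. The new point need not be feasible, so we never have to locate the boundary or distinguish among the constraints. No optimality condition, multiplier, error bound or convergence theorem is used. Moving toward a strictly feasible point is itself a classical device: Murphy differentiates in that direction, and Robinson [6] uses such convex combinations to obtain error bounds (see also Bertsekas [4]). The simplification comes from the choice of step and from measuring both gain and loss against the largest penalty term.

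The feasibility result is Theorem 2 below. Its proof does not depend on Theorem 1, which records Murphy's convergence theorems for completeness, or on Theorem 3, which is a quantitative supplement.

## Convergence and Feasibility Results

Write

$$g(x)=\max_{1\le i\le m} g_i(x),\qquad S=\{x\mid g(x)\le0\},\qquad T=\{x\mid g(x)<0\}. \tag{4}$$

If the $g_i$ are convex, so is $g$. Comparing a sum with its largest term gives

$$e^{r(k)g(x)}\le\sum_{i=1}^m e^{r(k)g_i(x)}\le m\,e^{r(k)g(x)}. \tag{5}$$

Our first statement contains Theorems 1 and 2 of [5]. The proof is Murphy's, with the feasibility and optimality steps merged.

**Theorem 1** *Let $f,g_1,\ldots,g_m$ be continuous and $S$ nonempty. Suppose that $T$ is dense in $S$ or that $s(k)\to\infty$. If $x^k$ maximizes $F_k$ for each $k$, then the limit $\bar x$ of any convergent subsequence of $x^k$ solves NLP.*

**Proof** Take any $z\in T$ in the first case and any $z\in S$ in the second, so that $F_k(z)\to f(z)$. Along the subsequence,

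$$0\le\frac{e^{r(k)g(x^k)}}{r(k)}\le f(x^k)-F_k(x^k)\le f(x^k)-F_k(z)\to f(\bar x)-f(z). \tag{6}$$

If $g(\bar x)$ were positive, the fraction would tend to infinity. Hence $\bar x\in S$. Moreover, (6) gives $f(\bar x)\ge f(z)$ for all $z$ in a dense subset of $S$, and so for all $z\in S$. ∎

We come now to the main result. It is Theorem 3 of [5] with the hypothesis on gradients removed and with strict feasibility in the conclusion.

**Theorem 2** *Let $f$ be concave and $g_1,\ldots,g_m$ convex on $E^n$. Suppose that $T$ is nonempty and $r(k)/s(k)\to\infty$. Then there is a $K$ such that, for all $k\ge K$, every maximizer of $F_k$ lies in $T$.*

The condition on the ratio cannot be weakened. For example, take $n=m=1$ and

$$f(x)=cx,\qquad g_1(x)=x^2-1,\qquad c>0. \tag{7}$$

Here $F_k$ is strictly concave and has a maximizer. Since $F_k'(1)=c-2r(k)/s(k)$, that maximizer is infeasible whenever $r(k)/s(k)<c/2$. If the ratio does not tend to infinity, this happens infinitely often for some $c$.

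**Proof of Theorem 2** Fix $x_0\in T$ and put $\delta=-g(x_0)>0$. If none of the functions (3) has a maximizer, there is nothing to prove. Otherwise fix an index $j$ and a constant $B\ge0$ with $F_j\le f(x_0)+B$ on $E^n$, and put $C=B+m$.

Let $k$ be large enough that $r(k)\ge r(j)$, and write $r=r(k)$, $s=s(k)$. Take any $x\notin T$. Then $g(x)\ge0$, so $w=e^{rg(x)}\ge1$. By the bound on $F_j$, (5) and $s(j)\ge1$,

$$f(x)-f(x_0)\le B+m\,e^{r(j)g(x)}\le Cw. \tag{8}$$

Let $y=(1-t)x+tx_0$ with $0<t\le1$. Concavity of $f$ and convexity of $g$ give

$$f(y)\ge f(x)-tCw,\qquad g(y)\le(1-t)g(x)-t\delta\le g(x)-t\delta. \tag{9}$$

By (5), the sum of exponentials is at least $w$ at $x$ and at most $mwe^{-\delta rt}$ at $y$. Therefore

$$F_k(y)-F_k(x)\ \ge\ \frac ws\left(1-Cst-me^{-\delta rt}\right). \tag{10}$$

Choose $t=1/\sqrt{rs}$. Then $st=\sqrt{s/r}\to0$ and $rt=\sqrt{r/s}\to\infty$. The factor in parentheses thus tends to $1$, and it does not depend on $x$. Once it is positive, no $x\notin T$ maximizes $F_k$. ∎

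The same comparison shows how large the parameters need to be, once $C$ is expressed in terms of NLP. For this we use the convex combination of Robinson [6]. It also shows that maximizers exist when $S$ is bounded, which is the setting of Murphy's proof.

**Theorem 3** *Let $f$ be concave and $g_1,\ldots,g_m$ convex on $E^n$. Let $x_0\in T$, $\delta=-g(x_0)$ and $M=\sup_S f-f(x_0)$.*

*(a) If $M$ is finite and*

$$\delta\,r(k)\ \ge\ (1+\ln m)\max\{1,\ 2M s(k)\}, \tag{11}$$

*then every maximizer of $F_k$ lies in $T$.*

*(b) If $S$ is bounded, then $M$ is finite and every $F_k$ has a maximizer.*

**Proof** Write $r=r(k)$, $s=s(k)$. For $x\notin T$ put

$$\lambda=1+g(x)/\delta\ge1,\qquad z=x_0+(x-x_0)/\lambda. \tag{12}$$

Convexity gives $g(z)\le-\delta+(g(x)+\delta)/\lambda=0$, so $z\in S$. Concavity then gives

$$f(x)-f(x_0)\le\lambda\,\bigl(f(z)-f(x_0)\bigr)\le M\bigl(1+g(x)/\delta\bigr). \tag{13}$$

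(a) We have $M\ge0$, and $\delta r\ge1$ by (11). Hence (13) implies $f(x)-f(x_0)\le Me^{rg(x)}$, so (9) and (10) hold with $C=M$. Take $t=(1+\ln m)/(\delta r)$. By (11), $t\le1$ and $Mst\le\frac12$. The factor in parentheses in (10) is then at least $1-\frac12-e^{-1}>0$, so $x$ is not a maximizer.

(b) Real valued convex and concave functions on $E^n$ are continuous. Thus $S$ is compact and $M$ is finite. For $x\notin T$, (12) gives $|x-x_0|\le\lambda\operatorname{diam}S$, so $g(x)\to\infty$ as $|x|\to\infty$. By (5) and (13),

$$F_k(x)\le f(x_0)+M\bigl(1+g(x)/\delta\bigr)-\frac1s\,e^{rg(x)}\to-\infty\quad\text{as }|x|\to\infty. \tag{14}$$

Being continuous, $F_k$ attains its maximum. ∎

In example (7) with $x_0=0$, condition (11) reads $r(k)/s(k)\ge2c$, while the exact condition for strict feasibility is $r(k)/s(k)>c/2$. In that example (11) is therefore sharp to within a factor of four.
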